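# Condition-number-free convergence of randomized average block methods for linear systems with balanced factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BRK-RK and BREK-RK methods of Zhao, Wang and Zhang solve $UV\beta=y$ without forming $UV$. Their known error bounds require factors of full rank and lose their content as the smallest singular values tend to zero. We prove residual bounds for factors of any shape and rank, in which constants comparing $U^*U$ with $VV^*$ take the place of these singular values. Suppose that the system is consistent and the factors are balanced, that is, $U^*U=VV^*$. With tail averaging and a stepsize warm-up adapted to the iteration budget $N$, BRK-RK then has mean squared residual $O(N^{-2}\log N)$, uniformly in the dimensions and condition numbers. For single-row blocks this worst-case order cannot be improved by prescribed stepsizes in $[0,2]$ and convex averaging, while constant stepsizes give only $N^{-1}$. For inconsistent systems with balanced factors, BREK-RK modified in the same way has excess squared residual $O(N^{-1}\log N)$. For full-rank factors, balanced or not, we also sharpen the linear convergence bounds of both methods.

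*2020 Mathematics Subject Classification.* 65F10; 65F20; 68W20.

*Keywords.* Factorised linear systems, randomized average block Kaczmarz method, stepsize warm-up, tail averaging, lower bounds.

## 1. Introduction

Regression on a data matrix that is stored as a product $X=UV$ leads to the factorised linear system

$$UV\beta=y,\tag{1}$$

where $U\in\mathbb C^{m\times k}$, $V\in\mathbb C^{k\times n}$ and $y\in\mathbb C^m$. Its minimum-norm least-squares solution is $\beta_*=X^\dagger y$. Interlaced methods approach $\beta_*$ by alternating single steps on the subsystems

$$Ux=y,\qquad Vb=x.\tag{2}$$

Ma, Needell and Ramdas [1] introduced this idea, using the randomized Kaczmarz (RK) method [2] and its extended version [3]. Gauss-Seidel, greedy and regularized variants followed [4–6]. Building on the average block steps of Necoara [7] and Du, Si and Sun [8], Zhao, Wang and Zhang [9] obtained the pseudoinverse-free methods BRK-RK and BREK-RK. Their main theorem gives linear convergence at a rate governed by the smallest singular values of $U$ and $V$. It guarantees no progress until the slowest mode of each factor has begun to decay, however little that mode contributes to $y$.

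For a single matrix, bounds free of the smallest singular value are well developed. Averaged stochastic gradient iterations converge at the rate $1/N$ [10, 11], and last-iterate bounds for RK are given in [12]. Momentum methods have $N^{-2}$ bounds whose constants grow with the dimensions [13, 14]. These results do not transfer directly to (2), because an error in $x$ that is almost invisible to $U$ can be greatly amplified in the second subsystem. We know of no earlier bound of this kind for the methods of [1, 9].

In this paper we prove such bounds for arbitrary nonzero $U$ and $V$ (Theorem 4.1). They are strongest when the factors are *balanced*, meaning $U^*U=VV^*$. This class contains all Gram factorisations $X=UU^*$ and the even splitting of a singular value decomposition. It also contains every stationary point of a differentiable loss of $UV$ plus a positive multiple of $\|U\|_F^2+\|V\|_F^2$, the penalty used in [15]. Table 1 summarizes the results for this class. Some restriction on the factors is unavoidable (Example 5.3). Under the hypotheses of [9], we also remove the factor $(1+\varepsilon)^t$ from the linear bounds and reduce their prefactors (Theorem 4.2).

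**Table 1.** Worst-case mean squared residual after $N$ iterations, for consistent systems with balanced factors, single-row blocks and $\|X\|_*=\|\beta_*\|=1$. The first two rows use the best prescribed convex average of the iterates.

| Method | Worst-case order |
|---|---|
| BRK-RK, best constant stepsize in $[0,2]$ | $\Theta(N^{-1})$ |
| BRK-RK, best prescribed stepsizes in $[0,2]$ | $\Theta(N^{-2}\log N)$ |
| Any method reading $N$ rows or columns of $V$ | $\Omega(N^{-2})$ |

Several tools come from the theory for one matrix. The telescoping identity for averaged iterates goes back to Polyak and Juditsky [10], and tail averaging for RK is studied in [16]. Estimates in negative powers of the Gram matrix are used by Berthier, Bach and Gaillard [17]. Our leverage constant is a regularized block form of the statistical condition number of Jain et al. [18]. Warm-up is a standard training heuristic [19], and Jin, Zhou and Zou [20] showed that small initial stepsizes can prevent saturation in linear inverse problems.

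Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_*$ is the nuclear norm, and $\|u\|_M^2=u^*Mu$. The smallest nonzero singular value is $\sigma_{\min}$, and $\preceq$ is the positive semidefinite order.

Section 2 states the methods and the theorem of [9]. Section 3 analyzes one subsystem, and Section 4 proves the main results. Section 5 gives the examples behind the lower bounds, and Section 6 concludes.

## 2. Preliminaries and the BRK-RK and BREK-RK methods

Fix a partition of the rows of $U$ into sets $\mathcal I$ and a partition of $\{1,\dots,k\}$ into sets $\mathcal J$. Iteration $s$ uses the stepsize $\theta_s\alpha$, and all draws are independent. The methods of [9] are the case $\theta_s\equiv1$.

**Algorithm 1 (BRK-RK).** Set $x_0=0$ and $b_0=0$. For $s=1,2,\dots$:

1. Draw $\mathcal I$ with probability $\|U_{\mathcal I,:}\|_F^2/\|U\|_F^2$ and set
$$x_s=x_{s-1}+\frac{\theta_s\alpha}{\|U_{\mathcal I,:}\|_F^2}(U_{\mathcal I,:})^*(y-Ux_{s-1})_{\mathcal I}.$$
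2. Draw $\mathcal J$ with probability $\|V_{\mathcal J,:}\|_F^2/\|V\|_F^2$ and set
$$b_s=b_{s-1}+\frac{\theta_s\alpha}{\|V_{\mathcal J,:}\|_F^2}(V_{\mathcal J,:})^*(x_s-Vb_{s-1})_{\mathcal J}.$$

**Algorithm 2 (BREK-RK).** Set $x_0=0$, $b_0=0$ and $z_0=y$. For $s=1,2,\dots$:

1. Draw $\mathcal J$ with probability $\|U_{:,\mathcal J}\|_F^2/\|U\|_F^2$ and set
$$z_s=z_{s-1}-\frac{\theta_s\alpha}{\|U_{:,\mathcal J}\|_F^2}U_{:,\mathcal J}(U_{:,\mathcal J})^*z_{s-1}.$$
2. Perform both steps of Algorithm 1 with $y-z_s$ in place of $y$.

Thus BRK-RK uses row blocks of $U$ and $V$, and BREK-RK also uses row blocks of $U^*$. For each such matrix $A$, with nonzero blocks $A_i$, put

$$\hat A=\frac{\sqrt\alpha\,A}{\|A\|_F},\quad \pi_i=\frac{\|A_i\|_F^2}{\|A\|_F^2},\quad \omega_A=\alpha\max_i\frac{\|A_i\|^2}{\|A_i\|_F^2},\quad \rho_A=1-(2-\omega_A)\sigma_{\min}^2(\hat A).\tag{3}$$

We assume that, for some $\delta\in(0,1]$,

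$$0<\omega_A\le2-\delta\quad\text{for every matrix }A\text{ in use}.\tag{4}$$

This is exactly the stepsize range of [9]. **The letter $C$ denotes constants depending only on $\delta$.**

**Theorem 2.1** (Theorem 4.1 in [9]). *Let $U,V$ have rank $k<m,n$, let $\theta_s\equiv1$, and let $\varepsilon>0$. Put $c_\varepsilon=(1+\varepsilon)/\varepsilon^2$.*

(a) *If (1) is consistent and $\hat\rho=\max\{\rho_U,\rho_V\}$, then BRK-RK satisfies*

$$\mathbb E\|b_t-\beta_*\|^2\le(1+\varepsilon)^t\hat\rho^{\,t}\big(\|\beta_*\|^2+c_\varepsilon\omega_V\|\hat V\beta_*\|^2\big).\tag{5}$$

(b) *If (1) is inconsistent and $\hat\rho=\max\{(1+\varepsilon)\rho_U,(1+\varepsilon)\rho_{U^*},\rho_V\}$, then BREK-RK satisfies*

$$\mathbb E\|b_t-\beta_*\|^2\le(1+\varepsilon)^t\hat\rho^{\,t}\big(\|\beta_*\|^2+c_\varepsilon\omega_V\|\hat V\beta_*\|^2(1+c_\varepsilon\omega_U\|\hat U\|^2)\big).\tag{6}$$

We use a warm-up with a real parameter $K\ge1$:

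$$\theta_s=\min\{1,\ K^{-1}(1+1/K)^{s-1}\}.\tag{7}$$

Let $\Theta_s=\theta_1+\dots+\theta_s$, and let $w$ be the number of indices with $\theta_s<1$. For $s\le w$ we have $1+\Theta_s=(1+1/K)^s$. It follows that

$$w\le\lceil2K\ln K\rceil,\qquad \Theta_w\le K,\qquad \theta_s\le\frac{1+\Theta_{s-1}}K\quad(s\ge1).\tag{8}$$

The choice $K=1$ gives $w=0$ and the original methods. The tail average is

$$\bar b_t=\frac1t\sum_{s=w+t}^{w+2t-1}b_s.\tag{9}$$

Put $P=\hat U^*\hat U$ and $R=\hat V\hat V^*$. For $1\le t\le\infty$, with $1/\infty=0$, let $\Delta_t$ and $\Delta'_t$ be the least numbers $\ge1$ such that

$$R\preceq\Delta_t(P+I/t),\qquad P\preceq\Delta'_t(R+I/t).\tag{10}$$

For finite $t$ both are at most $\max\{1,t\|P-R\|\}$. They equal $1$ for balanced factors, and $\Delta_\infty$ is finite whenever $U$ has rank $k$. Finally, define

$$\ell_t(A)=\max_i\frac{\|\hat A_i(\hat A^*\hat A+I/t)^\dagger\hat A_i^*\|}{\pi_i},\qquad \Lambda_t(A)=1+\ell_t(A)\min\{\|\hat A\|^2,1/K\},\tag{11}$$

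where $\hat A_i$ are the blocks of $\hat A$. Since $\|\hat A_i\|^2\le2\pi_i$ and $\hat A_i^*\hat A_i\preceq\hat A^*\hat A$,

$$\ell_t(A)\le\min\Big\{2t,\ \frac1{\min_i\pi_i},\ \frac2{\sigma_{\min}^2(\hat A)}\Big\}.\tag{12}$$

## 3. The RABK method with a stepsize warm-up

In this section $A=\hat A$, $H=A^*A$ and $\omega=2-\delta$. We study the randomized average block Kaczmarz (RABK) iteration with a moving right-hand side:

$$u_s=u_{s-1}-\theta_sd_s,\qquad d_s=\pi_i^{-1}A_i^*(r_s)_i,\qquad r_s=Au_{s-1}-f_s.\tag{13}$$

Here $0<\theta_s\le1$, and $i$ is drawn with probability $\pi_i$ independently of the past, which includes $f_s$. Let $\mathbb E_s$ denote expectation given this past, and put $W=(H+I/t)^\dagger$. Summing over the blocks gives

$$\mathbb E_sd_s=A^*r_s,\qquad \mathbb E_s\|d_s\|^2\le\omega_A\|r_s\|^2,\qquad \mathbb E_s\|d_s\|_W^2\le\ell_t(A)\|r_s\|^2.\tag{14}$$

By Jensen's inequality, $\|H\|\le\omega_A$. Expanding (13) and using $\theta_s^2\le\theta_s$, we obtain

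$$\mathbb E_s\|u_s\|^2\le\|u_{s-1}\|^2-2\theta_s\operatorname{Re}\langle Au_{s-1},r_s\rangle+\theta_s\omega_A\|r_s\|^2.\tag{15}$$

In particular, if $f_s=0$ then

$$\mathbb E\|u_s\|^2\le\mathbb E\|u_{s-1}\|^2-\theta_s(2-\omega_A)\mathbb E\|Au_{s-1}\|^2.\tag{16}$$

**Lemma 3.1.** *Let $\mathcal E=\mathbb E\|u_0\|^2+\frac2\delta\sum_{s=1}^N\theta_s\mathbb E\|f_s\|^2$. Then*

$$\max_{s\le N}\mathbb E\|u_s\|^2\le\mathcal E,\qquad \sum_{s=1}^N\theta_s\mathbb E\|r_s\|^2\le\frac{2\mathcal E}\delta.\tag{17}$$

*If $\theta_s=1$ for the last $t$ indices $s\le N$, and $\bar r$ is the mean of $r_s$ over these indices, then*

$$\mathbb E\|\bar r\|^2_{AA^*+I/t}\le\frac{14\,\mathcal E}{\delta t^2}.\tag{18}$$

*Proof.* Substituting $Au_{s-1}=r_s+f_s$ in (15) gives

$$\mathbb E_s\|u_s\|^2-\|u_{s-1}\|^2\le\theta_s\big(-\delta\|r_s\|^2+2\|f_s\|\|r_s\|\big)\le\theta_s\Big(-\frac\delta2\|r_s\|^2+\frac2\delta\|f_s\|^2\Big).$$

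Summation proves (17). Next,

$$tA^*\bar r=u_{N-t}-u_N-\sum_{s=N-t+1}^N(d_s-A^*r_s).$$

The summands are martingale differences. By (14) and (17), their sum has second moment at most $2\omega\mathcal E/\delta$. The Minkowski and Cauchy–Schwarz inequalities, with $\delta+\omega=2$, yield

$$t^2\,\mathbb E\|A^*\bar r\|^2\le\big(2+\sqrt{2\omega/\delta}\big)^2\mathcal E\le12\,\mathcal E/\delta.$$

Convexity and (17) give $t\,\mathbb E\|\bar r\|^2\le2\mathcal E/\delta$. Adding these two bounds proves (18). □

For $0<q<1$, write $g_t=1+t(1-q)/q$.

**Lemma 3.2.** *Let $\theta_s\equiv1$, $u_0\in\operatorname{range}(A^*)$ and $q\ge\rho_A$. For every integer $t\ge1$,*

$$\mathbb E\|u_t\|^2\le3q^t\Big(\mathbb E\|u_0\|^2+\frac{g_t}\delta\sum_{s=1}^tq^{-s}\mathbb E\|f_s\|^2\Big).\tag{19}$$

*If $\mathbb E\|f_s\|^2\le a_s$ and $a_s\le qa_{s-1}$ for all $s\ge1$, then the sum in (19) is at most $g_t\sum_{s\ge0}a_s$.*

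*Proof.* The right-hand side of (15) equals

$$\|u_{s-1}\|^2-(2-\omega_A)\|Au_{s-1}\|^2+2(1-\omega_A)\operatorname{Re}\langle Au_{s-1},f_s\rangle+\omega_A\|f_s\|^2.$$

All iterates lie in $\operatorname{range}(A^*)$. Hence Young's inequality gives, for $0<\vartheta\le1$,

$$\mathbb E_s\|u_s\|^2\le\big(\rho_A+\vartheta(1-\rho_A)\big)\|u_{s-1}\|^2+\Big(\omega_A+\frac{(1-\omega_A)^2}{\vartheta(2-\omega_A)}\Big)\|f_s\|^2.\tag{20}$$

Take $\vartheta=1/g_t$. The first coefficient is at most $q(1+1/t)$. The second is at most $g_t/\delta$, because $\omega_A(2-\omega_A)+(1-\omega_A)^2=1$. Iterating and using $(1+1/t)^t\le3$ proves (19).

The tails $T_s=\sum_{j\ge s}a_j$ satisfy $T_s\le q^sT_0$. Summation by parts gives

$$\sum_{s=1}^tq^{-s}a_s\le q^{-1}T_1+(1-q)\sum_{s=2}^tq^{-s}T_s\le g_tT_0.\qquad\square$$

Both lemmas show that the second subsystem is affected by the *accumulated* error of the first. The purpose of the warm-up is to control this quantity. Large singular directions are resolved while the steps are short, so little sampling noise is deposited in directions that decay slowly.

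**Theorem 3.3.** *Let $f_s=0$, let $u_0$ be deterministic, and use (7). Suppose either that $1\le t<\infty$ and $\Theta_N\le4t$, or that $t=N=\infty$ and $u_0\in\operatorname{range}(A^*)$. Then*

$$\sum_{s=1}^N\theta_s\mathbb E\|u_{s-1}\|^2\le150\,\delta^{-3}\Lambda_t(A)\|u_0\|_W^2.\tag{21}$$

*Proof.* Write $u_s=m_s+v_s$, where $m_s=\mathbb Eu_s=\prod_{j\le s}(I-\theta_jH)u_0$.

*The mean.* Let $\lambda$ be an eigenvalue of $H$. If $t=\infty$, only $\lambda>0$ matters. We have $(1-\theta_j\lambda)^2\le1-\delta\theta_j\lambda$. Put $h_s=\prod_{j\le s}(1-\delta\theta_j\lambda)\in[0,1]$, so that $\delta\lambda\theta_sh_{s-1}=h_{s-1}-h_s$. Then

$$\phi:=\sum_{s\le N}\theta_sh_{s-1}\le\min\Big\{4t,\frac1{\delta\lambda}\Big\}\le\frac5{\delta(\lambda+1/t)}.$$

Expanding $u_0$ in eigenvectors of $H$ gives

$$\sum_{s\le N}\theta_s\|m_{s-1}\|^2\le\frac5\delta\|u_0\|_W^2.\tag{22}$$

Exchanging the order of summation shows that $\sum_{s\le N}\Theta_{s-1}(h_{s-1}-h_s)\le\phi$. Using $\theta_s\le1$ and the last inequality of (8), we get

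$$\lambda\sum_{s\le N}\theta_s^2h_{s-1}=\frac1\delta\sum_{s\le N}\theta_s(h_{s-1}-h_s)\le\frac1\delta\min\Big\{1,\frac{1+\phi}K\Big\}\le\frac{8\min\{\|H\|+1/t,\ 1/K\}}{\delta^2(\lambda+1/t)}.$$

The last step uses $\lambda\le\|H\|$ and $\lambda+1/t\le3$. Put $J=\sum_{s\le N}\theta_s^2\|Am_{s-1}\|^2$ and $\ell=\ell_t(A)$. Since $\ell/t\le2$,

$$\ell J\le16\,\delta^{-2}\Lambda_t(A)\|u_0\|_W^2.\tag{23}$$

*The fluctuation.* We have $v_0=0$, $v_s=v_{s-1}-\theta_s(d_s-\mathbb Ed_s)$ and $\mathbb E_sd_s-\mathbb Ed_s=Hv_{s-1}$. Bounding the variance of $d_s$ by its second moment, (14) gives

$$\mathbb E\|v_s\|_M^2\le\mathbb E\|v_{s-1}\|_M^2-2\theta_s\mathbb E\|v_{s-1}\|_{MH}^2+c_M\theta_s^2\big(\|Am_{s-1}\|^2+\mathbb E\|Av_{s-1}\|^2\big)\tag{24}$$

for $(M,c_M)=(I,\omega)$ and for $(M,c_M)=(W,\ell)$. The first choice yields

$$\sum_{s\le N}\theta_s\mathbb E\|Av_{s-1}\|^2\le\omega J/\delta.$$

The second then yields, for every finite $j\le N$,

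$$\mathbb E\|v_j\|_W^2+2\sum_{s\le j}\theta_s\mathbb E\|v_{s-1}\|_{WH}^2\le\ell\Big(J+\frac{\omega J}\delta\Big)=\frac{2\ell J}\delta.$$

Each $v_s$ lies in $\operatorname{range}(A^*)$, where $WH+W/t=I$. For finite $t$ we have $\Theta_N/t\le4$, and for $t=\infty$ the term $W/t$ is absent. In both cases

$$\sum_{s\le N}\theta_s\mathbb E\|v_{s-1}\|^2\le9\,\ell J/\delta.$$

Together with (22) and (23), this proves (21). □

## 4. Convergence of the BRK-RK and BREK-RK methods

Put $L=\|U\|_F\|V\|_F/\alpha$ and $\Gamma_t=\min\{\Delta_t\Lambda_t(U),\,t\}$. Our main result has no hypothesis on ranks or dimensions.

**Theorem 4.1.** *Let $U,V$ be nonzero, assume (4), and use (7). Let $t\ge K$ be an integer.*

(a) *For every $y\in\mathbb C^m$ and every $\beta\in\mathbb C^n$, BRK-RK satisfies*

$$\mathbb E\Big[\|X\bar b_t-y\|^2+\frac{L^2}{t^2}\|\bar b_t\|^2\Big]\le C\Delta'_t\Big(\|X\beta-y\|^2+\Gamma_t\frac{L^2}{t^2}\|\beta\|^2\Big).\tag{25}$$

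(b) *For every $y$ and $\beta$ with $U^*(y-X\beta)=0$, BREK-RK satisfies*

$$\mathbb E\|X(\bar b_t-\beta)\|^2\le C\Delta'_tL^2\Big(\frac{\|\beta\|^2}{t^2}+\Lambda_t(U^*)\frac{\|\hat V\beta\|^2}t\Big).\tag{26}$$

*Proof.* Replacing $(U,V,y)$ by $(\hat U,\hat V,y/L)$ rescales $x_s$ and $z_s$ and leaves $b_s$ unchanged. We may therefore assume $U=\hat U$, $V=\hat V$ and $L=1$. Define

$$f=y-X\beta,\qquad \xi_s=x_s-V\beta,\qquad e_s=b_s-\beta,\qquad \bar\xi=\frac1t\sum_{s=w+t+1}^{w+2t}\xi_s.$$

For the analysis, continue the iteration to $N=w+2t+1$. By (8), $\Theta_N\le4t$.

In both methods, $e_s$ obeys (13) with $A=V$ and $f_s=\xi_s$. Suppose that $F\ge\|\beta\|^2$ satisfies

$$\sum_{s\le N}\theta_s\mathbb E\|\xi_s\|^2\le CF.$$

Apply Lemma 3.1 to the first $w+2t$ steps. The mean residual is $\bar r=V(\bar b_t-\beta)-\bar\xi$, and (10) gives $\|U\bar r\|^2\le\Delta'_t\|\bar r\|^2_{R+I/t}$. Consequently,

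$$\mathbb E\|\bar b_t\|^2\le CF,\qquad \mathbb E\|X(\bar b_t-\beta)-U\bar\xi\|^2\le C\Delta'_tF/t^2.\tag{27}$$

It remains to find $F$ and to estimate $U\bar\xi$.

(a) The sequence $\xi_s$ obeys (13) with $A=U$ and $f_s=f$. Using the same draws, split it as $\xi_s=\xi'_s+\xi''_s$. Here $\xi'$ starts at $-V\beta$ with right-hand side $0$, and $\xi''$ starts at $0$ with right-hand side $f$. Put $D=\Gamma_t\|\beta\|^2$.

By (10), $\|V\beta\|^2_{(P+I/t)^{-1}}\le\Delta_t\|\beta\|^2$. Hence Theorem 3.3 gives

$$\sum_{s\le N}\theta_s\mathbb E\|\xi'_{s-1}\|^2\le C\Delta_t\Lambda_t(U)\|\beta\|^2.$$

By (16), $\mathbb E\|\xi'_s\|^2$ is nonincreasing, so this sum is also at most $4t\|V\beta\|^2\le8t\|\beta\|^2$. It is therefore at most $CD$, and monotonicity gives

$$\sum_{s\le N}\theta_s\mathbb E\|\xi'_s\|^2\le CD,\qquad \mathbb E\|\xi'_{w+t}\|^2\le CD/t.$$

Applying (17) to $\xi'$ from time $w+t$ onward, we obtain

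$$\sum_{s=w+t+1}^{w+2t}\mathbb E\|U\xi'_s\|^2\le CD/t.$$

Applying (17) to $\xi''$ from time $0$, we obtain

$$\max_{s\le N}\mathbb E\|\xi''_s\|^2\le Ct\|f\|^2,\qquad \sum_{s=w+t+1}^{w+2t}\mathbb E\|U\xi''_s-f\|^2\le Ct\|f\|^2.$$

Thus (27) holds with $F=D+t^2\|f\|^2$. Moreover, convexity gives $\mathbb E\|U\bar\xi-f\|^2\le CF/t^2$. Now (25) follows from

$$X\bar b_t-y=\big(X(\bar b_t-\beta)-U\bar\xi\big)+(U\bar\xi-f).$$

(b) Since $U^*f=0$, the sequence $\zeta_s=z_s-f$ obeys (13) with $A=U^*$ and right-hand side $0$. Its initial value $UV\beta$ satisfies

$$\|UV\beta\|^2_{(UU^*+I/t)^{-1}}\le\|V\beta\|^2.$$

Put $D'=\Lambda_t(U^*)\|V\beta\|^2$. Theorem 3.3 and (16) give $\sum_{s\le N}\theta_s\mathbb E\|\zeta_s\|^2\le CD'$.

Now $\xi_s$ obeys (13) with $A=U$ and $f_s=-\zeta_s$. By (17),

$$\max_{s\le N}\mathbb E\|\xi_s\|^2\le CD',\qquad \sum_{s\le N}\theta_s\mathbb E\|U\xi_{s-1}+\zeta_s\|^2\le CD'.$$

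The first estimate shows that (27) holds with $F=\|\beta\|^2+tD'$. The second, together with the bound on $\zeta_s$ and convexity, gives $\mathbb E\|U\bar\xi\|^2\le CD'/t$. This proves (26). □

The same tools strengthen Theorem 2.1 for the last iterate.

**Theorem 4.2.** *Let $U,V$ have rank $k$, assume (4), and use (7). Let $q\in(0,1)$ satisfy $q\ge\rho_A$ for every matrix $A$ in use, and let $t\ge1$ be an integer.*

(a) *If (1) is consistent, then BRK-RK satisfies*

$$\mathbb E\|b_{w+t}-\beta_*\|^2\le Cq^t\Big(\|\beta_*\|^2+g_t^2\min\Big\{\Delta_\infty\Lambda_\infty(U)\|\beta_*\|^2,\ \frac{\|\hat V\beta_*\|^2}{1-q}\Big\}\Big).\tag{28}$$

(b) *For every $y$, BREK-RK satisfies*

$$\mathbb E\|b_{w+t}-\beta_*\|^2\le Cq^t\Big(\|\beta_*\|^2+(K+tg_t^3)\Lambda_\infty(U^*)\|\hat V\beta_*\|^2\Big).\tag{29}$$

*Proof.* Use the normalization and notation of the preceding proof with $\beta=\beta_*$. The rank hypothesis gives $\beta_*=V^\dagger U^\dagger y$ and $U^*f=0$. Also $e_s\in\operatorname{range}(V^*)$, $\xi_s\in\operatorname{range}(U^*)=\mathbb C^k$ and $\zeta_s\in\operatorname{range}(U)$.

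(a) Let $S=\sum_{s\ge1}\theta_s\mathbb E\|\xi_{s-1}\|^2$. The infinite-horizon case of Theorem 3.3 gives $S\le C\Delta_\infty\Lambda_\infty(U)\|\beta_*\|^2$. Summing (16) gives $S\le\|V\beta_*\|^2/(1-q)$.

By (17), $\mathbb E\|e_w\|^2\le\|\beta_*\|^2+CS$. The numbers $a_s=\mathbb E\|\xi_{w+s}\|^2$ satisfy $a_s\le qa_{s-1}$ and $\sum_{s\ge0}a_s\le S$. Lemma 3.2, applied from time $w$, proves (28).

(b) Put $S'=\Lambda_\infty(U^*)\|V\beta_*\|^2$. Theorem 3.3 gives $\sum_{s\ge1}\theta_s\mathbb E\|\zeta_{s-1}\|^2\le CS'$. The argument of (a), with $(\zeta,\xi)$ in place of $(\xi,e)$, yields

$$\max_{s\le w}\mathbb E\|\xi_s\|^2\le CS',\qquad \mathbb E\|\xi_{w+s}\|^2\le Cq^sg_s^2S'.$$

By (8) and (17), $\mathbb E\|e_w\|^2\le\|\beta_*\|^2+CKS'$. Substituting these bounds in (19) proves (29). □

**Corollary 4.3.** *Let the factors be nonzero and balanced, of any rank, and assume (4).*

(a) *If $K=t/(1+\ln t)$, then $\bar b_t$ requires at most $4t$ iterations. For consistent systems, BRK-RK satisfies*

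$$\mathbb E\|X\bar b_t-y\|^2\le C\,\frac{\|X\|_*^2\|\beta_*\|^2}{\alpha^2}\cdot\frac{1+\ln t}{t^2}.\tag{30}$$

*For every $y$, BREK-RK satisfies the same bound on $\mathbb E\|X(\bar b_t-\beta_*)\|^2$, with $t$ in place of $t^2$.*

(b) *If $K=1$ and (1) is consistent, BRK-RK satisfies (30) with $\min\{\Lambda_t(U),t\}$ in place of $1+\ln t$.*

(c) *Let $K=1/\min_i\pi_i$, the minimum being over the nonzero row blocks of $U$, and let (1) be consistent. Then BRK-RK satisfies (30) without the logarithm for all $t\ge K$. If the factors have rank $k$ and $q$ is as in Theorem 4.2, it also satisfies $\mathbb E\|b_{w+t}-\beta_*\|^2\le Cg_t^2q^t\|\beta_*\|^2$.*

*Proof.* Balance gives $X^*X=(V^*V)^2$. Hence $\|U\|_F^2=\|V\|_F^2=\|X\|_*$ and $\Delta_t=\Delta'_t=1$. It also gives $\operatorname{range}(X)=\operatorname{range}(U)$, so $U^*(y-X\beta_*)=0$. In (a), (8) and (12) give $w\le2t$ and $\Lambda_t(A)\le3(1+\ln t)$. In (c), (12) gives $\Lambda_t(U)\le2$ for all $t\le\infty$. Now apply Theorems 4.1 and 4.2. □

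**Remark 4.4.** We compare Theorem 4.2 with Theorem 2.1 for $K=1$ and fixed $\omega_A$. Suppose that $q=\max_A\rho_A\ge1/2$ and $t\ge1/(1-q)$, so that $g_t\le3(1-q)t$. By the binomial theorem, for every $\varepsilon$ the bounds (5) and (6) contain terms of order at least

$$q^tt^2\|\hat V\beta_*\|^2\quad\text{and}\quad q^tt^4\|\hat U\|^2\|\hat V\beta_*\|^2,$$

respectively. The corresponding terms of (28) and (29) are at most $C(1-q)$ and $C(1-q)^2$ times these, where the second comparison uses (12). When $\omega_A=1$, one may let $\vartheta\to0$ in (20), which recovers the single-row recursion of [1].

**Remark 4.5.** Take balanced factors and $K=t$, so that $\Gamma_t\le3$. Then (25) says that BRK-RK minimizes the Tikhonov functional $\|Xb-y\|^2+(L/t)^2\|b\|^2$ up to a constant factor in expectation. This takes $O(t\log t)$ iterations and needs no column access, even for inconsistent $y$.

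**Remark 4.6.** RK applied to $X$ itself does not attain (30). Take $X=\operatorname{diag}(1,N^{-1/2})$ and $\beta_*=(0,1)^T$. With probability at least $1/3$, RK does not draw the second row within $N$ steps. All its iterates from the zero vector then have squared residual $1/N$.

## 5. Examples and lower bounds

We first show that the warm-up and the logarithm in (30) are both needed.

**Theorem 5.1.** *Run BRK-RK for $N\ge1$ iterations with single-row blocks, $\alpha=1$ and any deterministic $\theta_1,\dots,\theta_N\in[0,2]$. Let $\tilde b=\sum_{j=0}^N\gamma_jb_j$, where the $\gamma_j\ge0$ are deterministic and sum to one. There is a consistent system with balanced factors of rank $k$ and $\|X\|_*=\|\beta_*\|=1$ such that*

$$\mathbb E\|X\tilde b-y\|^2\ge c\,\frac{1+\ln N}{N^2}.$$

*If the stepsizes are all equal, the right-hand side may be replaced by $c/N$. Here $c>0$ is an absolute constant.*

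*Proof.* The value of $c$ may change from line to line.

*The systems.* Let $0<\lambda,\mu\le1/4$ and $\nu=\lceil1/(4\mu)\rceil$, so that $1/4\le\nu\mu<1/2$. Let $a_0,\dots,a_{\nu+1}$ be the standard basis of $\mathbb C^k$, where $k=\nu+2$. The rows of $U$ are

$$(2\nu)^{-1/2}\big(\sqrt\lambda\,a_0\pm\sqrt{\nu\mu}\,a_i\big)^T\quad(1\le i\le\nu),\qquad \sqrt{1-\lambda-\nu\mu}\;a_{\nu+1}^T.$$

Then $P=U^*U=\operatorname{diag}(\lambda,\mu,\dots,\mu,1-\lambda-\nu\mu)$ has trace one. Take $V=P^{1/2}$ and $y=Xa_0$, so that $\beta_*=a_0$. Write

$$\xi_s=x_s-V\beta_*,\qquad e_s=b_s-\beta_*,\qquad \tilde e=\tilde b-\beta_*.$$

The quantity to be bounded is $E=\mathbb E\|P\tilde e\|^2$. The two steps of BRK-RK act on conditional means by

$$\xi\mapsto(I-\theta_sP)\xi,\qquad e\mapsto(I-\theta_sP)e+\theta_sP^{1/2}\xi.\tag{31}$$

We repeatedly use $1-x\ge\exp(-2x)$ for $0\le x\le1/2$.

*Bias.* Put $h_j=\prod_{l\le j}(1-\theta_l\lambda)$. By (31), $\mathbb E\,a_0^*\xi_j=-\sqrt\lambda\,h_j$ and $\mathbb E\,a_0^*e_j=-(1+\lambda\Theta_j)h_j$. Hence

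$$E\ge\lambda^2\Big(\sum_j\gamma_j\exp(-2\lambda\Theta_j)\Big)^2.\tag{32}$$

*Variance.* Let $\Pi$ be the orthogonal projection onto the span of $a_1,\dots,a_\nu$. Given the past, the variance of $\Pi\xi_s$ is

$$\theta_s^2\Big[\frac{\nu\mu}{\lambda+\nu\mu}\big(\lambda|a_0^*\xi_{s-1}|^2+\mu\|\Pi\xi_{s-1}\|^2\big)-\mu^2\|\Pi\xi_{s-1}\|^2\Big]\ge\frac{\theta_s^2\lambda}2|a_0^*\xi_{s-1}|^2.$$

Consider the Doob martingale of $\Pi\tilde e$, revealing the draws one at a time. By (31), its increment at the $s$th draw from $U$ equals $G_s\Pi(\xi_s-\mathbb E_s\xi_s)$, where

$$G_s=\sqrt\mu\sum_{j\ge s}\gamma_j(\Theta_j-\Theta_{s-1})\prod_{l=s+1}^j(1-\theta_l\mu).$$

Orthogonality of the increments and Jensen's inequality give

$$E\ge\frac12\sum_{s=1}^N\mu^2G_s^2\,\theta_s^2\lambda^2\exp(-4\lambda\Theta_{s-1}).\tag{33}$$

*Choice of $\mu$.* Fix $T_0\ge8$. If the indices with $\Theta_j\le T_0$ carry $\gamma$-weight at least $1/2$, then (32) with $\lambda=1/T_0$ gives

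$$E\ge c/T_0^2.\tag{34}$$

Otherwise, consider the classes $\{j:T/2<\Theta_j\le T\}$ with $T=2^{-i}\Theta_N>T_0$ and $i\ge0$. Their total weight exceeds $1/2$, while $\sum_{i\ge0}2^{-i/2}<4$. So one class has weight $p\ge2^{-i/2}/8$, that is, $p^2\ge T/(64\Theta_N)$.

Fix this $T$ and take $\mu=1/T$. Whenever $\Theta_{s-1}\le T/4$, we have $G_s\ge cp\sqrt T$ and therefore $\mu^2G_s^2\ge c/\Theta_N$. Thus, for every $0<\lambda\le1/4$,

$$E\ge\frac c{\Theta_N}\sum_{s:\ \Theta_{s-1}\le T/4}\theta_s^2\lambda^2\exp(-4\lambda\Theta_{s-1}).\tag{35}$$

*Equal stepsizes $\theta$.* Take $T_0=8$. If (34) holds, we are done. Otherwise $\Theta_N=N\theta>8$, and at least $2/\theta$ indices satisfy $\Theta_{s-1}\le2$. With $\lambda=1/4$, (35) gives $E\ge c\theta/\Theta_N=c/N$.

*General stepsizes.* For $N<2^{20}$, it suffices to use (32) with $\lambda=1/(4N)$. For $N\ge2^{20}$, take $T_0=\sqrt N$. Again (34) would suffice, so assume (35). Define

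$$I_l=\{s\le N:\ 2^l\le\Theta_{s-1}<2^{l+1}\},\qquad l\ge2,\quad 2^{l+1}\le T/4.$$

There are at least $\frac14\log_2N$ of these disjoint sets, so one has $|I_l|\le4N/\log_2N$. Since $\theta_s\le2$ and $\Theta_N\ge T$,

$$\sum_{s\in I_l}\theta_s\ge2^l-2\ge2^{l-1}.$$

Choose $\lambda=2^{-l}$. The Cauchy–Schwarz inequality gives

$$\sum_{s\in I_l}\theta_s^2\lambda^2\exp(-4\lambda\Theta_{s-1})\ge\frac{\exp(-8)}{4|I_l|}\ge\frac{c\ln N}N.$$

Substituting in (35) and using $\Theta_N\le2N$ completes the proof. □

Together with Corollary 4.3(a) and (b), this proves the first two rows of Table 1. The next example proves the third.

**Example 5.2** (arbitrary methods). Consider a possibly randomized method that knows $U$ and $y$ and adaptively reads at most $M$ rows or columns of $V$. Let $k=2M$, and take

$$U=k^{-1/2}I,\qquad V=k^{-1/2}\operatorname{diag}(\varsigma_1,\dots,\varsigma_k),\qquad y=k^{-3/2}(1,\dots,1)^T,$$

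where the $\varsigma_j$ are independent uniform signs. The factors are balanced, and $\|X\|_*=\|\beta_*\|=1$. Given everything the method has seen, at least $M$ signs remain uniform. Each contributes at least $k^{-3}$ to the expected squared residual. For some choice of signs, the output $b$ therefore satisfies

$$\mathbb E\|Xb-y\|^2\ge\frac1{8M^2}.$$

For blocks of $\tau$ rows of these matrices, $\alpha=\tau$ satisfies (4) with $\delta=1$. Taking $M=4\tau t$ shows that (30) is optimal up to the logarithm in its dependence on the block size as well.

**Example 5.3** (unbalanced factors). Take $U=(1,0)$, $V=(\cos\varphi,\sin\varphi)^T$ and $y=\cos\varphi$, where $0<\varphi\le\pi/4$ and $t\sin^2\varphi\ge1$. Then $\beta_*=1$ and $\Delta_t,\Delta'_t\le2t\sin^2\varphi$. Run BRK-RK with single rows, $\alpha=1$ and (7). The second entry of $x_s$ stays zero, and the first stays in $[0,\cos\varphi]$. Hence

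$$\mathbb Eb_s\le(1-\theta_s)\mathbb Eb_{s-1}+\theta_s\cos^2\varphi\le\cos^2\varphi$$

by induction. It follows that

$$\mathbb E|X\bar b_t-y|^2\ge\cos^2\varphi\,\sin^4\varphi\ge\frac{\Delta_t\Delta'_t}{8t^2}.$$

For $K=t$ we have $\Gamma_t\le3\Delta_t$, so this matches (25) up to a constant. The dependence on the product $\Delta_t\Delta'_t$ is therefore necessary.

## 6. Conclusion

We have proved residual bounds for BRK-RK and BREK-RK that need neither full rank nor a lower bound on the singular values, but depend on how closely the two Gram matrices agree. For consistent systems with balanced factors and single-row blocks, warm-up improves the worst-case order of averaged BRK-RK from $N^{-1}$ to $N^{-2}\log N$. Both orders are sharp among prescribed stepsizes in $[0,2]$ and convex averages. For full-rank factors, the linear bounds hold without the factor $(1+\varepsilon)^t$. We have not shown that the BREK-RK bound (26) is optimal, and we do not know whether a different method of comparable cost can remove the logarithm in (30) uniformly in the dimensions.
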